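# Perfectly conditioned designs for parameters of shifted Ornstein-Uhlenbeck sheets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear trend is fitted on the unit cube $[0,1]^d$ under uncorrelated errors, the intercept is always confounded with the slopes, and the condition number of the information matrix is at least $2\sqrt d$. We ask whether the correlation of an Ornstein-Uhlenbeck sheet with parameter $\beta$ can remove this collinearity. In dimensions up to three it cannot. In all sufficiently high dimensions, however, there are designs with a diagonal information matrix, and for $\beta\le 0.357$ even designs with condition number exactly one. For $\beta\ge0.37$ the latter exist in no dimension. We also show that the K-optimal condition number has order $\min\{\sqrt d,\max\{1,\beta\}\}$, uniformly in $d$ and $\beta$. For fixed $\beta$ it is therefore bounded in the dimension, whereas on regular grids it grows at least like $\sqrt d$.

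*Key words and phrases:* collinearity, K-optimality, optimal design, Ornstein-Uhlenbeck sheet

## 1 Introduction

The sites at which a random field is observed determine both how accurately the parameters of its trend can be estimated and how strongly the estimates are confounded. The K-optimality criterion of Ye and Zhou (2013) addresses the second issue by minimizing the condition number of the Fisher information matrix (FIM). Methods for constructing K-optimal designs have been given by Rempel and Zhou (2014), Maréchal *et al.* (2015) and Duarte *et al.* (2023). The ideal value of the criterion is one, and we call a design attaining it *perfectly conditioned*.

Baran (2017) introduced K-optimality to models with correlated errors. He studied linear trends driven by Ornstein-Uhlenbeck (OU) processes and planar OU sheets, with the origin at a corner of the design space. For sheets he derived the FIM of regular grids and examined K-optimal grids of four and nine points. Designs other than grids have been considered for a constant trend (Baran and Stehlík, 2015), but we know of no results on the condition number of arbitrary designs for a sheet. Sheets with many coordinates are also of interest, being standard models in computer experiments (Sacks *et al.*, 1989; Ying, 1993).

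In Baran's setting all regressors are nonnegative. Under uncorrelated errors this forces the entries of the FIM that link the intercept to the slopes to be positive, and his formulae show that the same holds on every grid. In the present paper we ask whether the collinearity survives when the design is arbitrary. We prove that it does for $d\le3$, and that it can be removed completely when $d$ is large. We then locate the end of the range of $\beta$ admitting perfect conditioning to within $0.013$, and determine the order of the optimal condition number for all $d$ and $\beta$.

The phenomenon rests on the fact that generalized least squares (GLS) can give an observation a negative weight. Signed weights are familiar in design theory for correlated errors (Dette *et al.*, 2016). For OU sheets they coincide with the weightings in the theory of magnitude of metric spaces, which are known to be nonnegative on the line but not in the plane (Leinster, 2013; Meckes, 2013). We use the reproducing kernel approach to design of Sacks and Ylvisaker (1966), together with the minimal interpolant of the constant function, which is the potential function of Meckes (2015). Proofs are given in the Appendix.

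## 2 Ornstein-Uhlenbeck sheets with linear trend

Consider the random field
$$Y(s)=\alpha_0+\alpha_1s_1+\dots+\alpha_ds_d+U(s),\qquad s\in[0,1]^d,\tag{2.1}$$
where $U$ is a centered Gaussian field with
$$\mathsf E\,U(s)U(t)=\exp\Big(-\sum_{j=1}^d\beta_j|s_j-t_j|\Big)\tag{2.2}$$
and the parameters $\beta_j>0$ are known. A design $\xi$ is a finite nonempty subset of the cube. Let $C(\xi)$ be the correlation matrix of the observations, and for functions $g,\tilde g$ put
$$Q_\xi(g,\tilde g):=g(\xi)^\top C(\xi)^{-1}\tilde g(\xi),$$
where $g(\xi)$ is the vector of values of $g$ on $\xi$. The FIM $\mathcal I(\xi)$ is the matrix of $Q_\xi$ on the functions $1,s_1,\dots,s_d$. Its condition number is $\mathcal K(\xi):=\lambda_{\max}/\lambda_{\min}$, with $\mathcal K(\xi)=\infty$ if the FIM is singular.

We define the *weight* $W$, the *center* $m$ and the *dispersion matrix* $\Sigma$ of a design by
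$$W:=Q_\xi(1,1),\qquad m_j:=\frac{Q_\xi(1,s_j)}W,\qquad \Sigma_{ij}:=\frac{Q_\xi(s_i,s_j)}W-m_im_j,$$
so that
$$\mathcal I(\xi)=W\begin{bmatrix}1&0\\ m&I_d\end{bmatrix}\begin{bmatrix}1&0\\0&\Sigma\end{bmatrix}\begin{bmatrix}1&m^\top\\0&I_d\end{bmatrix}.\tag{2.3}$$
The GLS estimate of the trend at $s$ has variance $\big(1+(s-m)^\top\Sigma^{-1}(s-m)\big)/W$. Thus the center is the point where the fitted trend is most accurate. The intercept is orthogonal to the slopes exactly when this point is the corner $0$ of the cube.

The center is the barycenter of the design points with weights $w=C(\xi)^{-1}\mathbf 1$. Although some weights may be negative, in low dimensions they cannot move the center to the corner.

**Theorem 2.1** *Consider model (2.1) with covariance structure (2.2). If $d\le2$, let $r$ be one of the functions $\beta_js_j$. If $d=3$, let $r$ be one of the functions $\beta_is_i+\beta_js_j$, $i\ne j$. There is a constant $c>0$, depending only on the covariance parameters, such that every design satisfies*
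$$Q_\xi(1,r)\ge c\,Q_\xi(r,r).\tag{2.4}$$
*Consequently, for $d\le 3$ no nonsingular FIM is diagonal, and $\inf_\xi\mathcal K(\xi)>1$.*

Translating and reflecting the design, we see that the center of a planar design with nonsingular FIM lies in the interior of its smallest enclosing rectangle with sides parallel to the axes. This stronger property already fails for $d=3$.

**Example 2.2** Let $\beta_1=\beta_2=\beta_3=1$ and $a=\log(4/3)$, and take the points
$$(0,0,0),\quad(0,2a,0),\quad(0,a,a),\quad(\varepsilon,a,0).$$
The first three have pairwise correlation $9/16$, and each has correlation $q=\frac34e^{-\varepsilon}$ with the fourth. Solving $C(\xi)w=\mathbf 1$ gives
$$Q_\xi(1,s_1)=\varepsilon w_4=\varepsilon\,\frac{17-24q}{17-24q^2}.$$
For $0<\varepsilon<\log(18/17)$ this is negative, so the trend is estimated most accurately at a point outside the cube.

## 3 Ornstein-Uhlenbeck sheets of high dimension

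From now on let $\beta_1=\dots=\beta_d=\beta$, and put
$$\mathcal K_d(\beta):=\inf_\xi\mathcal K(\xi),$$
where the infimum is taken over designs of all sizes.

### 3.1 Existence of perfectly conditioned designs

In high dimensions the effect seen in Example 2.2 can be produced in all coordinates at once.

**Theorem 3.1** *Let $\beta>0$ and $0<\varrho<(1-e^{-2\beta})/(4\beta^2)$. For all sufficiently large $d$ there are*

*(i) a design with $m_j<0$ for every $j$;*

*(ii) a design with $\mathcal I(\xi)=W\operatorname{diag}(1,\varrho,\dots,\varrho)$.*

*For fixed $\beta$ and $\varrho$, the sizes of these designs are bounded by a polynomial in $d$.*

The design in (i) consists of all coordinate permutations of three sparse vectors. The design in (ii) has the same form, with one additional point on the main diagonal.

Let $\beta_*\approx0.3573$ be the positive root of $4\beta^2=1-e^{-2\beta}$. For $\beta<\beta_*$ we may take $\varrho=1$. No other construction can extend this range by much.

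**Theorem 3.2** *If $0<\beta<\beta_*$, then perfectly conditioned designs exist in every sufficiently high dimension. If $\beta\ge0.37$, then $\inf_d\mathcal K_d(\beta)>1$.*

### 3.2 Comparison with regular grid designs

A regular grid design is a product $\xi_1\times\dots\times\xi_d$ of finite subsets of $[0,1]$, which need not be equidistant.

**Theorem 3.3** *Every regular grid design satisfies*
$$\mathcal K(\xi)\ge\frac{2\beta}{1+\beta}\sqrt d .$$
*If $U$ is replaced by uncorrelated errors of equal variance, then every design satisfies $\mathcal K(\xi)\ge2\sqrt d$.*

The next theorem gives the order of the optimum over all designs.

**Theorem 3.4** *There is an absolute constant $C$ such that for all $d\ge1$ and $\beta>0$,*
$$\tfrac23M\le\mathcal K_d(\beta)\le CM,\qquad\text{where}\quad M:=\min\big\{\sqrt d,\ \max\{1,\beta\}\big\}.$$
*Moreover,*
$$\frac1{\mathcal K_d(\beta)}\le\frac1{\sqrt d}+\frac1{2\beta}.\tag{3.1}$$

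For large $\beta$, the optimal condition number thus grows as in the uncorrelated case until $d$ is of order $\beta^2$, and then stays of order $\beta$. For every fixed $\beta$, restriction to grids costs a factor of order at least $\sqrt d$.

## 4 Conclusions

The collinearity between intercept and slopes on the unit cube is unavoidable for OU sheets of dimension at most three, and for grid designs in every dimension. For general designs in high dimensions it can be removed, and the optimal condition number stays bounded however weak the correlation is.

Two questions remain open. We have not determined the smallest dimension admitting a nonsingular diagonal FIM. It is at least four, and our construction is asymptotic, with no attempt to keep the dimension or the number of points small. We also do not know whether perfect conditioning is possible for $\beta_*\le\beta<0.37$.

## A Appendix

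### A.1 Correlation structure and information

We work mostly in the standardized coordinates $x_j=\beta_js_j$. The correlation function is then $R(x,y)=e^{-|x-y|}$, where $|x|:=\sum_j|x_j|$. For a finite set $S\subset[0,L]^d$ we define $Q_S$, the weight $W$, the center $\mu$ and the dispersion matrix as in Section 2. In the isotropic case, returning to the original coordinates divides the center by $\beta$ and the dispersion matrix by $\beta^2$. The Euclidean norm is denoted by $\|\cdot\|_2$, and we put
$$h(L):=\frac{1-e^{-2L}}4,\qquad \psi(r):=\frac r{1-e^{-r}},\qquad\psi(0):=1 .$$
Note that $\max\{1,r\}\le\psi(r)\le1+r$ for $r\ge0$.

By the Cauchy-Schwarz inequality,
$$Q_S(g,g)=\max_{w\ne0}\frac{\big(\sum_{x\in S}w_xg(x)\big)^2}{\operatorname{Var}\sum_{x\in S}w_xU(x)}.\tag{A.1}$$
In particular, $Q_S(g,g)\ge g(x)^2$ for $x\in S$.

Translating $S$ translates its center and preserves its weight and dispersion matrix. The correlation matrix of $S\times S'$ is a Kronecker product. Hence under products the weights multiply, the centers are concatenated, and the dispersion matrices form a block diagonal matrix.

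Let $H_L$ be the Sobolev space $H^1[0,L]$ with norm
$$\|u\|^2=\frac{u(0)^2+u(L)^2}2+\frac12\int_0^L(u^2+u'^2)=u(0)^2+\frac12\int_0^L(u+u')^2.\tag{A.2}$$
Integration by parts shows that its reproducing kernel is $e^{-|x-y|}$. Therefore $R$ is the reproducing kernel of $H_L^{\otimes d}$ (Aronszajn, 1950). With $w=C(S)^{-1}\mathbf 1$, put $f:=\sum_{x\in S}w_xR(\cdot,x)$. Then for every $u\in H_L^{\otimes d}$,
$$f=1\text{ on }S,\qquad\|f\|^2=W,\qquad Q_S(1,u)=\langle f,u\rangle,\qquad Q_S(u,u)\le\|u\|^2.\tag{A.3}$$
The last inequality holds because $Q_S(u,u)$ is the squared norm of the projection of $u$ onto the span of the functions $R(\cdot,x)$, $x\in S$.

Multiplication by a smooth function is a bounded operator on these spaces. An inequality between bounded quadratic forms on $H_L^{\otimes k}$ extends to $H_L^{\otimes d}$, $d\ge k$, by tensoring with the identity.

**Lemma A.1** *Suppose that either $a=L/2$, or $a>0$ and $a(a-h(L))\ge L^5/10$. Then every finite $S\subset[0,L]^d$ satisfies*
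$$Q_S(x_j,x_j)\le2L\,Q_S(1,x_j)+aW,\qquad j=1,\dots,d.$$

*Proof.* Since $x_jf=x_j$ on $S$, by (A.3) it suffices to prove that
$$\Delta:=\|xu\|^2-2L\langle u,xu\rangle\le a\|u\|^2,\qquad u\in H_L .$$
Put $v=u+u'$, so that $xu+(xu)'=xv+u$. We use the second form of (A.2), together with $uv=u^2+uu'$ and $u^2-2(L-x)uu'=-\big((L-x)u^2\big)'$. This gives
$$\begin{aligned}\Delta&=\frac12\int_0^L\big(u^2-2(L-x)uv-x(2L-x)v^2\big)\\&=\frac L2u(0)^2-\int_0^L(L-x)u^2-\frac12\int_0^Lx(2L-x)v^2 .\end{aligned}$$
As $u(0)^2\le\|u\|^2$, the case $a=L/2$ follows.

For the other case write $u(x)=u(0)e^{-x}+\int_0^xe^{y-x}v(y)\,dy$. Insert this in $\int(L-x)u^2$ and discard the square of the second summand. Since $\int_0^L(L-x)e^{-2x}dx=L/2-h(L)$, we obtain
$$\Delta\le h(L)u(0)^2-2u(0)\int_0^Lv\rho,\qquad\text{where}\quad 0\le\rho(y):=\int_y^L(L-x)e^{y-2x}dx\le\frac{(L-y)^2}2 .$$
Thus $\int\rho^2\le L^5/20$. With $V:=\big(\frac12\int v^2\big)^{1/2}$ it follows that
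$$\Delta\le h(L)u(0)^2+2|u(0)|V\sqrt{L^5/10}\le a\big(u(0)^2+V^2\big)=a\|u\|^2.\qquad\square$$

### A.2 Proof of Theorem 2.1

Let $L=\max_j\beta_j$, and let $S$ be the standardized design.

*The case $d=1$.* For points $x_1<\dots<x_n$ and $p_i=e^{-(x_{i+1}-x_i)}$, formula (2.4) of Baran (2017) reads
$$Q_S(1,x)=x_1+\sum_{i=1}^{n-1}\frac{x_{i+1}-p_ix_i}{1+p_i},\qquad Q_S(x,x)=x_1^2+\sum_{i=1}^{n-1}\frac{(x_{i+1}-p_ix_i)^2}{1-p_i^2}.$$
The terms of the second expression are those of the first multiplied by $x_1$ and by $x_i+\psi(x_{i+1}-x_i)$, respectively. All these factors are at most $L+1$, so
$$Q_S(x,x)\le(L+1)\,Q_S(1,x).\tag{A.4}$$

*A multiplier inequality.* Let $d\in\{2,3\}$. We may assume that $r=x_1+\dots+x_{d-1}$. Put $\chi=\psi-\frac12$. We claim that for some $c_L>0$,
$$\langle u,\chi(r)u\rangle\ge c_L\|u\|^2,\qquad u\in H_L^{\otimes d}.\tag{A.5}$$

With $y=r/2$ we have $\chi''(r)=(y\coth y-1)/(2\sinh^2y)$, and $\chi''(0)=1/6$. Since $0<y\coth y-1\le y^2/3$ for $y>0$, it follows that $0<\chi''\le1/6$. Together with $\chi(0)=\chi'(0)=1/2$, this gives $\chi\ge\chi'\ge1/2$.

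It suffices to prove (A.5) on $H_L^{\otimes(d-1)}$. For two variables, the first form of (A.2) shows that $\|u\|^2$ is the integral of
$$N:=u^2+u_1^2+u_2^2+u_{12}^2$$
against the product of two copies of $(\delta_0+\delta_L+dx)/2$. Here subscripts denote derivatives, and a derivative is read as zero if it involves a variable that sits at an endpoint. With the same convention, the integrand of $\langle u,\chi(r)u\rangle$ is
$$\chi N+\chi'(u+u_{12})(u_1+u_2)+\chi''uu_{12}.$$
This equals
$$\begin{aligned}&(\chi-\chi')N+\frac{\chi'}2\Big[(u+u_1+u_2+u_{12})^2+(u_1-u_2)^2\Big]\\&\qquad+\frac{\chi''}4(u+u_{12})^2+\frac{2\chi'-\chi''}4(u-u_{12})^2,\end{aligned}$$
which is positive definite in $(u,u_1,u_2,u_{12})$, uniformly for $0\le r\le2L$. For one variable set $u_2=u_{12}=0$. This proves (A.5).

*Comparison with a projection.* Let $S'$ be the projection of $S$ onto the last coordinate axis, and let $w',f',W'$ be the corresponding quantities. In the one-dimensional notation above, with $p_0=p_n=0$,
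$$w'_i=\frac1{1+p_{i-1}}+\frac1{1+p_i}-1>0.$$
Move each $w'_i$ to one point of $S$ that projects to the $i$th point of $S'$. This increases no correlation, so (A.1) gives $W\ge W'$.

On $S$ we have $f'=e^{-r}$. Hence $\varphi:=f-f'$ satisfies $\psi(r)\varphi=r$ on $S$. Since $\psi(r)=1$ on $S'$, we also have $\langle f',\psi(r)\varphi\rangle=\langle f',\varphi\rangle$. By (A.3),
$$Q_S(1,r)=\langle\varphi,\psi(r)\varphi\rangle+\langle f',\varphi\rangle,\qquad W=W'+2\langle f',\varphi\rangle+\|\varphi\|^2.$$
Eliminating $\langle f',\varphi\rangle$ gives
$$Q_S(1,r)=\frac{W-W'}2+\langle\varphi,\chi(r)\varphi\rangle\ge c_L\|\varphi\|^2 .$$
On the other hand, $Q_S(r,r)\le\|\psi(r)\varphi\|^2\le C_L\|\varphi\|^2$. This proves (2.4).

*The condition number.* For orthonormal vectors $e,e'$ we have
$$2|e^\top\mathcal I(\xi)e'|\le\lambda_{\max}-\lambda_{\min}.\tag{A.6}$$
Write $r=b^\top s$. Then (2.4) and (A.6) give $\|b\|_2(\lambda_{\max}-\lambda_{\min})\ge2c\|b\|_2^2\lambda_{\min}$, so $\mathcal K(\xi)\ge1+2c\|b\|_2$. Finally, if the FIM is nonsingular, then $Q_\xi(1,r)>0$, so it is not diagonal. $\square$

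### A.3 Proof of Theorem 3.1

Put $L=\beta$ and $\tau=\beta^2\varrho$, so that $0<\tau<h(L)<L/2$. For (ii) we need a subset of $[0,L]^d$ whose standardized FIM is $W\operatorname{diag}(1,\tau,\dots,\tau)$.

*Step 1: averages over orbits.* For a finite multiset $A$ of numbers in $(0,L]$, let $\mathcal O(A)$ be the set of vectors in $\mathbb R^d$ whose nonzero coordinates form $A$. Put
$$\kappa(a,a'):=e^{2\min\{a,a'\}}-1,\qquad\kappa(A,A'):=\sum_{a\in A}\sum_{a'\in A'}\kappa(a,a'),$$
and extend $\kappa$ bilinearly to linear combinations of multisets. The field $Z(x):=e^{|x|}U(x)$ has covariance $\prod_j\big(1+\kappa(x_j,y_j)\big)$. If $\bar Z(A)$ is its average over $\mathcal O(A)$, then for multisets of bounded size
$$\mathsf E\,\bar Z(A)\bar Z(A')=1+\frac{\kappa(A,A')}d+O(d^{-2}).\tag{A.7}$$
To see this, place the elements of $A$ and $A'$ in the coordinates by two independent uniform injections. A given pair $(a,a')$ shares a coordinate with probability $1/d$, and two or more coincidences occur with probability $O(d^{-2})$.

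*Step 2: choice of three orbits.* Fix $\eta\in(0,\tau)$ with $(e^{-2\eta}-e^{-2L})/4>\tau$. Fix $\omega>0$ with $\cosh\omega<e^\eta$, and put $\theta_0=L\sinh\omega/(2\sqrt\tau)$. The design depends on two integers $k,n$, to be fixed below, and on parameters
$$(\theta,b)\in P:=[-\theta_0,\theta_0]\times[2\eta,L].$$
Let $B$ consist of the numbers $a_i=\eta+i(b-\eta)/k$, $i=0,\dots,k$, and let $\ell\ge k\eta$ be their sum. Define $\varepsilon$ and $\delta$ by
$$\varepsilon=\omega/n,\qquad e^\delta=\cosh\omega+\theta e^{-\ell-\omega}.$$
Writing $n\{\varepsilon\}$ for $n$ copies of $\varepsilon$, put
$$A_0=B,\qquad A_1=B+\{\delta\}+n\{\varepsilon\},\qquad A_2=B+2n\{\varepsilon\},$$
and $S=\mathcal O(A_0)\cup\mathcal O(A_1)\cup\mathcal O(A_2)$. On the three orbits $|x|$ takes the values
$$\ell_0=\ell,\qquad\ell_1=\ell+\omega+\delta,\qquad\ell_2=\ell+2\omega.$$

Consider the matrix of contrasts
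$$J=\begin{bmatrix}-1/2&1&-1/2\\-1/2&0&1/2\end{bmatrix}.$$
It maps $(A_0,A_1,A_2)^\top$ to $(\{\delta\},n\{\varepsilon\})^\top$. For $\varepsilon<\delta$, the matrix of $\kappa$ on this pair is
$$G=\begin{bmatrix}e^{2\delta}-1&n(e^{2\varepsilon}-1)\\n(e^{2\varepsilon}-1)&n^2(e^{2\varepsilon}-1)\end{bmatrix},$$
which is positive definite. Define
$$v=J\,(e^{\ell_i})_{i=0}^2,\qquad\tilde v=J\,(\ell_ie^{\ell_i})_{i=0}^2,\qquad\gamma_0=v^\top G^{-1}v,\qquad\gamma_1=v^\top G^{-1}\tilde v .$$
The vectors $v$ and $\tilde v$ do not depend on $n$, and
$$v_1=\theta,\qquad v_2>0,\qquad\tilde v_1=(\ell+\omega)\theta+e^{\ell+\omega}\big(\delta e^\delta-\omega\sinh\omega\big).$$

As $k\to\infty$, uniformly on $P$ we have $\delta\to\log\cosh\omega$ and $e^{2\delta}-1\to\sinh^2\omega$. Since $\log\cosh\omega<\omega\tanh\omega$, also $\tilde v_1\to-\infty$ uniformly. Further, for $b=L$,
$$h_B:=a_0^2e^{-2a_0}+\sum_{i=1}^k\frac{(a_i-a_{i-1})^2}{e^{2a_i}-e^{2a_{i-1}}}\ge\sum_{i=1}^k\frac{a_i-a_{i-1}}{2e^{2a_i}}\longrightarrow\frac{e^{-2\eta}-e^{-2L}}4 .$$
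We can therefore fix $k$ so that $h_B>\tau$ when $b=L$, and so that throughout $P$
$$0<\delta<\eta,\qquad\frac{\tau\theta_0^2}{e^{2\delta}-1}<\frac{L^2}2,\qquad\frac{\theta_0\tilde v_1}{e^{2\delta}-1}<-2L .$$

As $n\to\infty$, we have $n(e^{2\varepsilon}-1)\to2\omega$. Hence $G^{-1}\to\operatorname{diag}\big((e^{2\delta}-1)^{-1},0\big)$ uniformly on $P$. Fix $n$ so that $\varepsilon<\delta$ on $P$ and
$$0<\tau\gamma_0<L^2\ \text{ on }P,\qquad\gamma_1<-L\ \text{ if }\theta=\theta_0,\qquad\gamma_1>0\ \text{ if }\theta=-\theta_0.\tag{A.8}$$
By compactness, $\gamma_0$ is bounded away from zero. From now on only $d$ tends to infinity, and all error terms are uniform in the parameters.

*Step 3: the information of $S$.* Suppose $g$ is invariant under coordinate permutations. Then $C(S)^{-1}g(S)$ is constant on orbits, so $Q_S(g,g)$ can be computed from the three orbit averages alone.

Replace these averages by $\bar Z(A_0)$ and the two contrasts given by $J$. By (A.7), their covariance matrix is
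$$\begin{bmatrix}1+O(d^{-1})&O(d^{-1})\\O(d^{-1})&G/d+O(d^{-2})\end{bmatrix}.$$
Let $g_i$ be the value of $g$ on $\mathcal O(A_i)$, and put $v_g=J(e^{\ell_i}g_i)_{i=0}^2$. Block inversion gives
$$Q_S(g,g)=d\,v_g^\top G^{-1}v_g+O\big(\max_ig_i^2\big).\tag{A.9}$$
By polarization,
$$Q_S(1,1)=\gamma_0d+O(1),\qquad Q_S(1,|x|)=\gamma_1d+O(1),\qquad Q_S(|x|,|x|)=O(d).\tag{A.10}$$
By symmetry, $Q_S(1,x_j)=\gamma_1+O(1/d)$ for every $j$. Taking $\theta=\theta_0$ proves (i).

We also need two estimates of $Q_S(x_1,x_1)$. Since $S\subset[0,b]^d$, Lemma A.1 gives
$$Q_S(x_1,x_1)\le\tfrac12b\gamma_0d+O(1).\tag{A.11}$$

For a lower bound put $\nu=J^\top G^{-1}v$. Then
$$\sum_i\nu_i=0,\qquad\sum_i\nu_ie^{\ell_i}=\gamma_0,\qquad\sum_{i,i'}\nu_i\nu_{i'}\kappa(A_i,A_{i'})=\gamma_0 .$$
For $a\in B$ define a linear functional of the values of $g$ on $S$ by
$$\Lambda_a(g)=\sum_{i=0}^2\nu_ie^{\ell_i}\cdot\big(\text{average of }g\text{ over }\{x\in\mathcal O(A_i):x_1=a\}\big).$$
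Then $\Lambda_a(x_1)=a\gamma_0$.

Given $x_1=a$, the other coordinates range over the orbit of $A_i-\{a\}$ in dimension $d-1$. Since $\sum_i\nu_i(A_i-\{a\})=\sum_i\nu_iA_i$, formula (A.7) gives
$$\mathsf E\,\Lambda_a(U)\Lambda_{a'}(U)=e^{2\min\{a,a'\}}\big(\gamma_0/d+O(d^{-2})\big).$$
The matrix $(e^{2\min\{a,a'\}})_{a,a'\in B}$ is the covariance matrix of a Brownian motion at the times $e^{2a}$. By independence of increments, the quadratic form of its inverse at $(a_0,\dots,a_k)$ equals $h_B$. Restricting (A.1) to linear combinations of the $\Lambda_a$, we obtain for $b=L$
$$Q_S(x_1,x_1)\ge\big(h_B+o(1)\big)\gamma_0d.\tag{A.12}$$

*Step 4: the additional point.* Choose $t_0\in(0,L)$ with $t_0^2<\tau\min_P\gamma_0$. For $t\in[t_0,L]$ put $z=(t,\dots,t)$, $S^*=S\cup\{z\}$ and $R_z=R(\cdot,z)$. Block inversion gives
$$Q_{S^*}(g,\tilde g)=Q_S(g,\tilde g)+\frac{\big(g(z)-Q_S(g,R_z)\big)\big(\tilde g(z)-Q_S(\tilde g,R_z)\big)}{1-Q_S(R_z,R_z)} .$$
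The function $R_z$ is permutation invariant. It is $O(e^{-t_0d})$ on $S$, because points of $S$ have boundedly many nonzero coordinates. By (A.9), $Q_S(R_z,R_z)$ is therefore exponentially small. The Cauchy-Schwarz inequality, (A.10) and (A.11) now yield
$$Q_{S^*}(g,\tilde g)=Q_S(g,\tilde g)+g(z)\tilde g(z)+o(1),\qquad g,\tilde g\in\{1,|x|,x_1\}.$$

*Step 5: exact adjustment.* Put $W=Q_{S^*}(1,1)$, and consider on $P\times[t_0,L]$ the functions
$$F_1=\frac{Q_{S^*}(1,|x|)}d,\qquad F_2=\frac{Q_{S^*}(x_1,x_1)-\tau W}d,\qquad F_3=\frac{Q_{S^*}(|x|,|x|)-\tau dW}{d^2}.$$
They are continuous, since the design points move continuously and never coincide. For large $d$ they have the following signs.

- We have $F_1=\gamma_1+t+o(1)$. By (A.8), this is positive for $\theta=-\theta_0$ and negative for $\theta=\theta_0$.
- For $b=2\eta$, (A.11) gives $F_2\le(\eta-\tau)\gamma_0+o(1)<0$. For $b=L$, (A.12) gives $F_2\ge(h_B-\tau)\gamma_0+o(1)>0$.
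- We have $F_3=t^2-\tau\gamma_0+o(1)$. This is negative for $t=t_0$ and positive for $t=L$.

The Poincaré-Miranda theorem (Miranda, 1940) states that a continuous map of a box in $\mathbb R^3$ into $\mathbb R^3$ has a zero if, for each $i$, its $i$th component has opposite signs on the two faces orthogonal to the $i$th axis. Hence $F_1,F_2,F_3$ have a common zero.

At this zero, symmetry gives $Q_{S^*}(1,x_j)=0$ and $Q_{S^*}(x_j,x_j)=\tau W$ for all $j$. It also gives
$$\tau dW=Q_{S^*}(|x|,|x|)=\tau dW+d(d-1)Q_{S^*}(x_1,x_2),$$
so all remaining entries of the FIM vanish. This proves (ii). The designs have at most $3d^{\,k+1+2n}+1$ points. $\square$

### A.4 Proof of Theorem 3.2

The function $h(\beta)/\beta$ is strictly decreasing. Hence $h(\beta)>\beta^2$ exactly when $\beta<\beta_*$, and the first statement is Theorem 3.1(ii) with $\varrho=1$.

For $\beta\ge0.37$ we show that Lemma A.1 applies with $L=\beta$ and some $a<\beta^2$. If $\beta>1/2$, take $a=\beta/2$. If $0.37\le\beta\le1/2$, it suffices to check that $\beta^2(\beta^2-h(\beta))>\beta^5/10$, that is,
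$$\beta-\frac{\beta^2}{10}>\frac{1-e^{-2\beta}}{4\beta}.$$
On this interval the left side increases and the right side decreases. At $\beta=0.37$ the left side exceeds $0.356$ and the right side is below $0.354$.

In the original coordinates the lemma reads
$$Q_\xi(s_j,s_j)\le2Q_\xi(1,s_j)+a\beta^{-2}W.\tag{A.13}$$
Together with (A.6), this gives $\lambda_{\min}\le\lambda_{\max}-\lambda_{\min}+a\beta^{-2}\lambda_{\max}$. Thus $\mathcal K(\xi)\ge2/(1+a\beta^{-2})>1$ in every dimension. $\square$

### A.5 Proof of Theorem 3.3

Suppose that $Q_\xi(s_j,s_j)\le c_1Q_\xi(1,s_j)+c_2W$ for all $j$, where $c_1,c_2\ge0$. Averaging over $j$ gives
$$\lambda_{\min}\le W\big(c_1\|m\|_2/\sqrt d+c_2\big).$$
Evaluating (2.3) at the vector $(1,m^\top)^\top$ gives $\lambda_{\max}\ge W(1+\|m\|_2^2)$. Therefore
$$\frac1{\mathcal K(\xi)}\le\frac{c_1}{2\sqrt d}+c_2.\tag{A.14}$$

For a grid, the ratios $Q_\xi(s_j,s_j)/W$ and $Q_\xi(1,s_j)/W$ are those of its $j$th factor. By (A.4) we may take $c_1=1+1/\beta$ and $c_2=0$. For uncorrelated errors, $s_j^2\le s_j$ allows $c_1=1$ and $c_2=0$. $\square$

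### A.6 Proof of Theorem 3.4

Inequality (A.13) with $a=\beta/2$, combined with (A.14), gives (3.1). The lower bound $\frac23M$ follows from (3.1) if $\beta\ge1$, and from $\mathcal K\ge1$ otherwise.

For the upper bound we use the following consequence of (2.3):
$$\mathcal K(\xi)\le(1+\|m\|_2)^4\,\frac{\max\{1,\lambda_{\max}(\Sigma)\}}{\min\{1,\lambda_{\min}(\Sigma)\}}.\tag{A.15}$$
Below, $c$ and $C$ denote positive absolute constants that may change from line to line, and $M_0$ is a sufficiently large absolute constant.

By Theorem 3.1(i) with $\beta=1$, we can fix an integer $D$ and standardized designs $S_D\subset[0,1]^D$ and $S_{D+1}\subset[0,1]^{D+1}$ whose centers have only negative coordinates. Let these coordinates lie in $[-\mu_1,-\mu_0]$, where $0<\mu_0\le1\le\mu_1$. Both designs have weight greater than one, by (A.1) applied to two points.

*Extension of a design.* Let $T\subset[0,\rho]^p$ have weight $W$, and let $t>0$. For each $j$ choose a point $z_j\in T$ with maximal $j$th coordinate. With $e_j$ the $j$th unit vector, put
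$$T^+=T\cup\{z_j+te_j:j=1,\dots,p\}.$$
Every other point $x\in T^+$ satisfies $R(z_j+te_j,x)=e^{-t}R(z_j,x)$. Hence the variables $U(z_j+te_j)-e^{-t}U(z_j)$ are independent of each other and of the field on $T$, and have variance $1-e^{-2t}$.

For affine $g$ we have
$$g(z_j+te_j)-e^{-t}g(z_j)=(1-e^{-t})g(y_j),\qquad\text{where}\quad y_j:=z_j+\psi(t)e_j.$$
It follows that for affine $g,\tilde g$,
$$Q_{T^+}(g,\tilde g)=Q_T(g,\tilde g)+\tanh(t/2)\sum_{j=1}^pg(y_j)\tilde g(y_j).\tag{A.16}$$
Denote the weight and dispersion matrix of $T^+$ by $W^+$ and $\Sigma^+$. Then
$$W^+=W+p\tanh(t/2),\qquad0\le Q_{T^+}(1,x_i)-Q_T(1,x_i)\le p\rho\tanh(t/2)+t.\tag{A.17}$$
We estimate $\Sigma^+$ by means of
$$W^+\zeta^\top\Sigma^+\zeta=\min_\alpha Q_{T^+}(g,g),\qquad g(x)=\alpha+\zeta^\top x,\quad\|\zeta\|_2=1.\tag{A.18}$$

*Case 1: $M\ge M_0$.* Here $M=\min\{\sqrt d,\beta\}$. Let $q$ be the largest integer for which both $S_D^q$ and $S_D^{q-1}\times S_{D+1}$ have weight at most $M$. Let $T$ be either product, with dimension $p\in\{qD,qD+1\}$, weight $W$ and center $\mu$. Then
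$$cM\le W\le M,\qquad p\le C\log M\le\mu_0W/2.$$

If $\beta\le\sqrt d$, take $t=\mu_0W/2$. By (A.17), the center of $T^+$ lies in $[-\mu_1,0]^p$. Translate $T^+$ so that its center becomes zero. The translate lies in $[0,1+\beta/2+\mu_1]^p\subset[0,\beta]^p$.

If $\beta>\sqrt d$, take $t=\beta/2$, so that $T^+\subset[0,\beta]^p$. By (A.17), $|Q_{T^+}(1,x_i)|\le C\beta$. In the original coordinates, each coordinate of the center is therefore at most $C/\sqrt d$ in absolute value.

For both choices, $c\beta\le\psi(t)\le\beta$ and $\tanh(t/2)\ge1/2$. For $g$ as in (A.18),
$$Q_T(g,g)\ge Wg(\mu)^2,\qquad g(y_j)=\psi(t)\zeta_j+g(\mu)+\zeta^\top(z_j-\mu).$$
The last summand is at most $(1+\mu_1)\sqrt p$ in absolute value. Since $p\le W$, the triangle inequality gives
$$\Big(\sum_jg(y_j)^2\Big)^{1/2}+\sqrt W\,|g(\mu)|\ge\psi(t)-(1+\mu_1)p\ge c\beta .$$
By (A.16), $Q_{T^+}(g,g)\ge c\beta^2$.

For the reverse estimate take $\alpha=0$. Since $\mu$ has negative coordinates, Lemma A.1 gives $Q_T(g,g)\le\sum_jQ_T(x_j,x_j)\le pW/2$. Also $\sum_jg(y_j)^2\le(\beta+p)^2$. Thus $Q_{T^+}(g,g)\le C\beta^2$, and the eigenvalues of $\Sigma^+/\beta^2$ lie in $[c/M,C/M]$.

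Since $d\ge M^2\ge(qD)^2$, the number $d$ is a sum of terms equal to $qD$ or $qD+1$. The corresponding product of the designs just constructed has $\|m\|_2\le C$. By (A.15), its condition number is at most $CM$.

*Case 2: $\beta\le1/M_0$.* In the original coordinates, the one-dimensional design $\{0,l\}$ has center $l/2$ and dispersion $\frac14l^2\coth(\beta l/2)$. Put $p_0=\lceil\beta^{-2}\rceil$. If $d<p_0$, the grid $\{0,\beta\}^d$ has $\|m\|_2\le1/2$ and dispersion eigenvalues in $[1/2,1]$, so $\mathcal K\le C$.

Otherwise $d$ is a sum of integers $p\in[p_0,2p_0)$. For such a $p$, write $p=r_1+\dots+r_D$ with integers $r_j\ge p/(2D)$. Replace the $j$th coordinate $x_j$ of each point of $S_D$ by $r_j$ copies of $x_j/r_j$. This preserves the correlation matrix. The resulting design $T$ lies in $[0,2D/p]^p$, and its center has coordinates in $[-2D\mu_1/p,-\mu_0/p]$.

Take $t=\mu_0/((D+1)p)$. By (A.17), $1\le W^+\le C$ and the center of $T^+$ lies in $[-C/p,0]^p$. Translate $T^+$ so that its center becomes zero. The translate lies in $[0,C/p]^p\subset[0,\beta]^p$.

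Now $c/p\le\tanh(t/2)\le C/p$ and $1\le\psi(t)\le2$. For $g$ as in (A.18), we have $\psi(t)\zeta_j=g(y_j)-g(z_j)$ and $g(z_j)^2\le Q_T(g,g)$. Hence
$$1\le2\sum_jg(y_j)^2+2p\,Q_T(g,g)\le Cp\,Q_{T^+}(g,g).$$
For $\alpha=0$ we have $|g|\le2D/\sqrt p$ on $T$. As the correlation matrix of $T$ is fixed, $Q_T(g,g)\le C/p$. Also $\sum_jg(y_j)^2\le(2+2D)^2$, so $Q_{T^+}(g,g)\le C/p$.

The eigenvalues of $\Sigma^+/\beta^2$ thus lie in $[c,C]$. A product of these designs has center zero and, by (A.15), condition number at most $C$.

*Case 3: $M<M_0$ and $\beta>1/M_0$.* Here $\beta<M_0$ or $d<M_0^2$. Put $L=1/M_0$ and $\tau=h(L)/2$. By Theorem 3.1(ii), there is an absolute constant $d_0$ such that for $d\ge d_0$ the cube $[0,L]^d\subset[0,\beta]^d$ contains a standardized design with FIM $W\operatorname{diag}(1,\tau,\dots,\tau)$. If $\beta<M_0$, its condition number in the original coordinates is $\max\{\tau/\beta^2,\beta^2/\tau\}\le C$.

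It remains to treat $d\le\max\{d_0,M_0^2\}$. Then the grid $\{0,1\}^d$ has $\|m\|_2\le C$ and $\Sigma=\frac14\coth(\beta/2)I_d$, so again $\mathcal K\le C$. $\square$

## References

Aronszajn, N. (1950) Theory of reproducing kernels. *Trans. Amer. Math. Soc.* **68**, 337–404.

Baran, S. (2017) K-optimal designs for parameters of shifted Ornstein-Uhlenbeck processes and sheets. *J. Statist. Plann. Inference* **186**, 28–41. arXiv:1604.05489.

Baran, S. and Stehlík, M. (2015) Optimal designs for parameters of shifted Ornstein-Uhlenbeck sheets measured on monotonic sets. *Statist. Probab. Lett.* **99**, 114–124.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016) Optimal designs in regression with correlated errors. *Ann. Statist.* **44**, 113–152.

Duarte, B. P. M., Atkinson, A. C. and Oliveira, N. M. C. (2023) Optimum design for ill-conditioned models: K-optimality and stable parameterizations. *Chemometr. Intell. Lab.* **239**, 104874.

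Leinster, T. (2013) The magnitude of metric spaces. *Doc. Math.* **18**, 857–905.

Maréchal, P., Ye, J. and Zhou, J. (2015) K-optimal design via semidefinite programming and entropy optimization. *Math. Oper. Res.* **40**, 495–512.

Meckes, M. W. (2013) Positive definite metric spaces. *Positivity* **17**, 733–757.

Meckes, M. W. (2015) Magnitude, diversity, capacities, and dimensions of metric spaces. *Potential Anal.* **42**, 549–572.

Miranda, C. (1940) Un'osservazione su un teorema di Brouwer. *Boll. Un. Mat. Ital. (2)* **3**, 5–7.

Rempel, M. F. and Zhou, J. (2014) On exact K-optimal designs minimizing the condition number. *Comm. Statist. Theory Methods* **43**, 1114–1131.

Sacks, J., Welch, W. J., Mitchell, T. J. and Wynn, H. P. (1989) Design and analysis of computer experiments. *Statist. Sci.* **4**, 409–423.

Sacks, J. and Ylvisaker, D. (1966) Designs for regression problems with correlated errors. *Ann. Math. Statist.* **37**, 66–89.

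Ye, J. and Zhou, J. (2013) Minimizing the condition number to construct design points for polynomial regression models. *SIAM J. Optim.* **23**, 666–686.

Ying, Z. (1993) Maximum likelihood estimation of parameters under a spatial sampling scheme. *Ann. Statist.* **21**, 1567–1590.
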